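# Computational limits of asymptotically optimal knot selection for regression splines with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** For tensor-product splines fitted to right-censored responses, Shi, Wang and Zhang studied criteria that select a knot set whose loss is asymptotically that of the best candidate. Their summability condition admits only polynomially many candidates. This paper shows that the restriction marks a computational limit. We work in one model satisfying their assumptions, with $J\ge2$ uniformly distributed regressors, splines of degree $m$, and smoothness $m+\gamma>J/2$, $0<\gamma<1$. Over quasi-uniform knot sets subject to mild size limits, exhaustive search is asymptotically optimal. If $\mathrm{NP}\ne\mathrm{RP}$, however, there is a single regression function for which every randomized polynomial-time selector exceeds the best loss by a fixed factor, with probability tending to one along a subsequence. This holds for any bound on the mesh ratio greater than one. Under the gap exponential time hypothesis, failure already occurs for explicit families whose size is only slightly superpolynomial. Without any complexity hypothesis, no prescribed list of polynomial size can match the best quasi-uniform knots for all regression functions.

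**Keywords:** nonparametric regression, censored data, regression spline, knot selection, asymptotic optimality, computational lower bound.

We are concerned with the regression model

$$Y=h(X)+\varepsilon, \tag{1}$$

in which $X$ is $J$-dimensional and $\varepsilon$ has mean zero and is independent of $X$. The response is censored on the right by a variable $C$ with unknown distribution function $G$. The sample consists of $n$ independent triples $(X_i,z_i,\delta_i)$, with $z_i=\min\{Y_i,C_i\}$ and $\delta_i=I(Y_i\le C_i)$.

Shi, Wang and Zhang [1] fitted tensor-product splines by least squares to the synthetic responses of ref. [2], and showed that the optimal global rate of Stone [3] is retained. They then considered the choice of knots. Let $\hat h_\lambda$ be the fit with knot set $\lambda$, let $N(\lambda)$ be its dimension, and put $U_n(\lambda)=n^{-1}\sum_i(\hat h_\lambda(X_i)-h(X_i))^2$. A data-driven $\hat\lambda$ is asymptotically optimal in a family $\Lambda$, in the sense of refs. [4, 5], if

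$$U_n(\hat\lambda)\big/\min_{\lambda\in\Lambda}U_n(\lambda)\to1\quad\text{in probability}. \tag{2}$$

Theorem 3 of ref. [1] and its corollary assert (2) for AIC and related criteria under conditions that include $\sum_{\lambda\in\Lambda}N(\lambda)^{-s}<\infty$ for some $s>1$. As $N\le n$, a bound on this sum that is uniform in $n$ allows only $O(n^s)$ candidates. Yet the splines of ref. [1] may have any knots of bounded mesh ratio, and the recommended procedure is a forward/backward search over knot positions [6, 7]. Can (2) be extended to all these knot sets, for that search or for any other feasible procedure?

Several hardness results are related to this question. Optimal partitioning of a given two-dimensional array by grid lines is NP-hard [8, 9]. Sparse linear regression is hard for specially constructed design matrices, also in the presence of noise [10, 11]. These results do not decide the matter. In (2) the design is random, the function is smooth and does not change with $n$, the number of knots is free, and a vanishing relative error is allowed. We know of no earlier result showing that (2) is attainable for a fixed nonparametric regression function but not attainable in polynomial time.

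In this paper we prove such a separation for $J\ge2$, assuming $\mathrm{NP}\ne\mathrm{RP}$. The main device is a random spline whose coefficients have the same variance as their estimation errors. For this signal, the bias removed by an extra knot cancels the variance that the knot adds. Exponentially many knot sets are then tied, and a small change in the covariance of the signal breaks the tie according to an instance of MAX-CUT. A category argument yields one function that defeats all polynomial-time selectors.

## 1 Main results

For a partition $T$ of $[0,1]$, let $S(T)$ be the space of splines of degree $m$ with simple knots at the interior points of $T$. The mesh ratio of $T$ is its longest gap divided by its shortest. A knot set is $\lambda=(T_1,\dots,T_J)$, where $T_j$ has $k_j$ intervals. The space $S_\lambda=S(T_1)\otimes\dots\otimes S(T_J)$ has dimension $N=\prod_j(k_j+m)$.

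Let $\Lambda_n(\alpha)$ consist of all $\lambda$ whose partitions have mesh ratio at most $\alpha$, whose knots are rationals with denominators at most $n$, and for which

$$\min_jk_j\ge\log^2n,\qquad N\le n/\log^2n .$$

These two limits quantify the conditions $\min_jk_j\to\infty$ and $N/n\to0$ of ref. [1]. Throughout, we fix $1<\alpha\le\alpha_0<\infty$, write $\Lambda_n=\Lambda_n(\alpha_0)$, and take $n$ large.

Let $\hat G$ be the product-limit estimator of $G$, and put

$$Z_{iG}=\frac{z_i\delta_i}{1-G(z_i)},\qquad Z_{i\hat G}=\frac{z_i\delta_i}{1-\hat G(z_i)}.$$

We write $\mathbf f=(f(X_1),\dots,f(X_n))'$, and $|\cdot|$ for the Euclidean norm. If $H=H_\lambda$ is the orthogonal projection onto $\{\mathbf f:f\in S_\lambda\}$, the fitted values are $HZ_{\hat G}$.

For $r=m+\gamma$, let $\|f\|_r$ be the Hölder norm. It is the largest supremum norm of the derivatives of $f$ of order at most $m$, plus the largest $\gamma$-Hölder constant of those of order $m$. The following assumptions are in force in all the theorems.

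**B1.** $J\ge2$, and $X$ is uniform on $[0,1]^J$.

**B2.** $0<\gamma<1$, $r=m+\gamma>J/2$, and $\|h-2\|_r\le1/2$.

**B3.** $\varepsilon$ is uniform on $[-1,1]$, $C$ is uniform on $[0,2]\cup[4,6]$, and $X,\varepsilon,C$ are independent.

Here $1/2\le Y\le7/2$, $G(7/2)=1/2$ and $P(Y>2)\ge1/4$, so Assumptions A1–A3 of ref. [1] hold. The lower bounds below therefore apply to every wider model, and they allow the selector to know the three distributions.

The variance of $Z_{iG}$ depends on $X_i$, so we use a heteroscedastic form of $C_p$, as in ref. [12]. Divide $[0,1]^J$ into $\lceil n^{1/(2J)}\rceil^J$ equal cubes. Let $\hat\Omega$ be diagonal, with $i$th entry the empirical variance of the synthetic responses in the cube containing $X_i$. Put

$$\mathrm{CP}(\lambda)=|(I-H)Z_{\hat G}|^2+2\,\mathrm{tr}(H\hat\Omega).$$

**Theorem 1.** For every $h$ satisfying B2 and every nonrandom, nonempty $\Lambda\subset\Lambda_n$, the minimizer of $\mathrm{CP}$ over $\Lambda$ satisfies (2).

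This is the familiar argument for families with subexponentially many models of each dimension (compare ref. [13]). We include it to show that the next obstruction is purely computational.

A *polynomial-time selector* is a randomized Turing machine that has access to the binary digits of the sample, stops within $n^{O(1)}$ steps, and returns a member $\hat\lambda$ of $\Lambda_n$. For $0<\xi\le1/2$, let $\mathcal F_\xi$ be the closure, under $\|\cdot\|_r$, of the smooth functions with $\|h-2\|_r<\xi$.

**Theorem 2.** Suppose that $\mathrm{NP}\ne\mathrm{RP}$. There are $c>0$ and a function $h$ satisfying B2 such that every polynomial-time selector obeys

$$\limsup_{n\to\infty}P_h\Big\{U_n(\hat\lambda)>(1+c)\min_{\lambda\in\Lambda_n(\alpha)}U_n(\lambda)\Big\}=1. \tag{3}$$

Moreover, for some $\xi>0$, such functions form a residual subset of $\mathcal F_\xi$.

The number $\alpha$ may be arbitrarily close to one, while the selector may use the larger mesh ratio $\alpha_0$. By contrast, the equispaced family $\Lambda_n(1)$ satisfies the summability condition of ref. [1].

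To locate the transition, we use smaller families. Fix rationals $\beta$ and $b$ with

$$r<\beta<\min\{m+1,\,r+1/2\},\qquad 0<b\le(\beta-r)/(2\beta+J).$$

Let $a\in(0,1/4)$ be rational with $(1+a)/(1-a)\le\alpha$, and let $L\ge2$ be an integer. Given an integer $1\le q\le n^b$, let $k$ be the least multiple of $2Lq$ that is at least $n^{1/(2\beta+J)}$. Then

$$k\sim n^{1/(2\beta+J)},\qquad q\le k^{\beta-r}\le k^{1/2}.$$

Call the $p=k/(2L)$ points $\tau_\nu=(2\nu-1)L/k$, $1\le\nu\le p$, the *sites*. Split them into $q$ consecutive groups of equal size. For $x\in\{-1,1\}^q$, obtain $T(x)$ from the partition $\{0,1/k,\dots,1\}$ by moving every site of group $i$ by $x_ia/k$. Put

$$\Lambda_n^*=\{(T(x),\dots,T(x)):x\in\{-1,1\}^q\}\subset\Lambda_n(\alpha).$$

A sequence $q=q_n\le n^b$ is *admissible* if it is computable in time $n^{O(1)}$ and $q_n\le q_{n+1}\le q_n+1$.

We use the randomized gap exponential time hypothesis, Gap-ETH (ref. [14], Conjecture 2.5). It states that, for some constants $c_1,c_2>0$, no algorithm running in time $O(2^{c_1v})$ distinguishes, with success probability $2/3$, satisfiable 3-SAT formulas with $v$ variables and $O(v)$ clauses from those in which every assignment violates more than a fraction $c_2$ of the clauses.

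**Theorem 3.** Let $q_n$ be admissible.

(i) If $q_n=O(\log n)$, some polynomial-time selector with values in $\Lambda_n^*$ satisfies (2) with $\Lambda=\Lambda_n^*$ for every $h$ satisfying B2.

(ii) Suppose that Gap-ETH holds. There are $a$, $L$ and $c>0$, not depending on $(q_n)$, with the following property. If $q_n/\log n\to\infty$, then for some $h$ satisfying B2 every polynomial-time selector obeys (3) with $\Lambda_n^*$ in place of $\Lambda_n(\alpha)$.

Note that $\sum_{\lambda\in\Lambda_n^*}N^{-s}=2^{q_n}(k+m)^{-Js}$. This is bounded for some $s>1$ exactly when $q_n=O(\log n)$. For these families, the summability condition of ref. [1] is thus precisely case (i).

The last theorem needs no complexity hypothesis.

**Theorem 4.** There is $c>0$ with the following property. For any nonrandom, nonempty lists $\tilde\Lambda_n\subset\Lambda_n$ with $\log\#\tilde\Lambda_n=o(n^b)$, there is an $h$ satisfying B2 for which (3) holds with $\min_{\tilde\Lambda_n}U_n$ in place of $U_n(\hat\lambda)$.

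Since Theorem 2 makes no reference to the criterion, it has the following consequence.

**Corollary.** If $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time search with output in $\Lambda_n$ satisfies (2) over $\Lambda_n$ for all $h$ in B2. This includes polynomial-time forward/backward searches based on AIC, AICC, GCV, $C_p$ or FPE.

The lower bounds concern the choice of knots for the least squares fit. They do not cover other estimators, and they do not affect the rate of convergence. The constant $c$ is small and has not been optimized. We make no claim for $J=1$ or $\gamma=1$.

## 2 Proof of Theorem 1

There are at most $n^{2k_j}$ choices of a partition with $k_j$ intervals. Since $J\ge2$, each $\lambda\in\Lambda_n$ has $k_j\le N/\log^2n$ and $N\ge\log^4n$. Hence

$$\#\{\lambda\in\Lambda_n:N(\lambda)=N\}\le N^J\exp(2JN/\log n), \tag{4}$$

and $\sum_{\lambda\in\Lambda_n}\exp(-tN(\lambda))\to0$ for every $t>0$.

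Put $e=Z_G-\mathbf h$ and $\hat e=Z_{\hat G}-\mathbf h$. Given the design, the $e_i$ are independent, bounded and centered. Their variances are $v(h(X_i))$, where

$$v(t)=E\frac{(t+\varepsilon)^2}{1-G(t+\varepsilon)}-t^2 .$$

The function $v$ is continuous and at least $1/3$ on $[3/2,5/2]$. Let $\Omega=\mathrm{diag}\{v(h(X_i))\}$. By orthogonality,

$$nU_n(\lambda)=|(I-H)\mathbf h|^2+|H\hat e|^2. \tag{5}$$

**Lemma 1.** Let $\delta>0$. With probability tending to one, uniformly over $h$ satisfying B2, every $\lambda\in\Lambda_n$ has $\mathrm{tr}\,H=N$ and

$$\big||H\hat e|^2-\mathrm{tr}(H\Omega)\big|\le\delta N,\qquad|\hat e'(I-H)\mathbf h|\le\delta\sqrt N\,|(I-H)\mathbf h|.$$

*Proof.* At most $n^{4J}$ boxes occur as cells of members of $\Lambda_n$, and each has volume at least $\alpha_0^{-J}\log^2n/n$. By the binomial tail bound, with probability tending to one each contains at least $(m+1)^J$ design points. Almost surely, any $(m+1)^J$ design points determine a polynomial of degree at most $m$ in each variable. So $H$ has rank $N$.

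We use the Hanson–Wright inequality [15]. For independent, centered variables $w_i$ with uniformly bounded sub-Gaussian norms, there is a constant $c_0>0$ such that

$$P\{|w'Aw-Ew'Aw|>t\}\le2\exp\{-c_0\min(t^2/\|A\|_{\rm HS}^2,\ t/\|A\|)\}.$$

Together with Hoeffding's inequality, it shows that the two stated bounds, with $e$ in place of $\hat e$, fail for a given $\lambda$ with conditional probability at most $4\exp(-c_\delta N)$. By (4), these probabilities have a sum tending to zero.

Let $F$ be the distribution function of $Y$. The inequality of ref. [16] gives $\sup_t(1-F(t))|\hat G(t)-G(t)|=O_P(n^{-1/2})$, uniformly in $F$. Now $1-F\ge1/4$ on $[0,2]$, and both $G$ and $\hat G$ are constant on $[2,7/2]$. Therefore $|\hat e-e|=O_P(1)$. As $N\ge\log^4n$, the lemma follows. ∎

With probability tending to one, each cube used for $\hat\Omega$ contains a number of design points of order $\sqrt n$. Hoeffding's inequality, the continuity of $h$ and $v$, and $|\hat e-e|=O_P(1)$ then give $\|\hat\Omega-\Omega\|=o_P(1)$. Also,

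$$\mathrm{CP}(\lambda)-|\hat e|^2=|(I-H)\mathbf h|^2+2\hat e'(I-H)\mathbf h-|H\hat e|^2+2\,\mathrm{tr}(H\hat\Omega).$$

Since $\mathrm{tr}(H\Omega)\ge N/3$, Lemma 1 shows that this expression and (5) are both equal to

$$(1+o_P(1))\{|(I-H)\mathbf h|^2+\mathrm{tr}(H\Omega)\},$$

uniformly over $\Lambda_n$. This proves Theorem 1. The conclusion is unchanged if CP is minimized only up to a bounded additive error.

## 3 Proof of Theorems 2, 3 and 4

For a graph on $q$ vertices, possibly with multiple edges, let $\mathcal L=(\ell_{ij})$ be its Laplacian and $\mathrm{mc}$ the size of its largest cut. For $x\in\{-1,1\}^q$, the cut defined by $x$ has size $x'\mathcal Lx/4$.

Call a randomized algorithm a $(\kappa,\zeta)$-*approximation* if, on all sufficiently large graphs with degrees at most $\kappa$, it finds a cut of size at least $\mathrm{mc}-\zeta q$ with probability bounded away from zero. We need two standard facts.

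(a) If $\mathrm{NP}\ne\mathrm{RP}$, there are $\kappa,\zeta>0$ for which no $(\kappa,\zeta)$-approximation runs in polynomial time.

(b) Under Gap-ETH, there are $\kappa,\zeta>0$ for which no $(\kappa,\zeta)$-approximation runs in time $2^{o(q)}$.

Both use the L-reductions of ref. [17] from MAX-3SAT to bounded-degree MAX-CUT, and (a) also uses the PCP theorem [18]. These reductions produce $q=O(\text{number of clauses})$, because a graph without isolated vertices has $q\le4\,\mathrm{mc}$.

Let $\mathcal B_\xi$ be the set of $C^{m+1}$ functions $h_0$ with $\|h_0-2\|_r<\xi$ that are piecewise polynomial, with rational coefficients, on a finite rational grid. It is dense in $\mathcal F_\xi$, and each of its members has a finite description. The theorems rest on the following lemma, which is proved in Section 4.

**Lemma 2.** Given $\kappa\ge2$ and $\zeta>0$, there are $a$, $L$, $c>0$ and $\xi\in(0,1/2]$, and a polynomial-time map $\lambda\mapsto(x^\lambda,y^\lambda)\in[-1,1]^q\times[-1,1]^q$ depending on $n$ and $q$ but not on any graph, such that the following holds.

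Fix $h_0\in\mathcal B_\xi$. From any graph with $q\le n^b$ vertices and degrees at most $\kappa$, one can generate in time $n^{O(1)}$ a random function $\bar g$ with $h_0+\bar g\in\mathcal B_\xi$ and $\|\bar g\|_r\le t_n$, where $t_n\to0$ is nonrandom. Draw the sample with $h=h_0+\bar g$. Then, with probability tending to one uniformly over the graphs, every $\lambda\in\Lambda_n$ with

$$U_n(\lambda)\le(1+c)\min_{\Lambda_n^*}U_n \tag{6}$$

satisfies

$$(x^\lambda)'\mathcal L\,y^\lambda\ge4\,\mathrm{mc}-4\zeta q. \tag{7}$$

*Proof of Theorems 2 and 3(ii).* For Theorem 2, take $\kappa,\zeta$ from (a) and $q_n=\lfloor n^b\rfloor$. For Theorem 3(ii), take them from (b). Fix a polynomial-time selector and an integer $l\ge2$. Define

$$\mathcal O_l=\big\{h\in\mathcal F_\xi:\ P_h\{\hat\lambda\text{ violates (6)}\}>1-1/l\ \text{ for some }n\ge l\big\}.$$

For fixed $n$, the law of the sample is continuous in $h$ in total variation. For a fixed sample, each $U_n(\lambda)$ is continuous in $h$. Violation of (6) is a strict inequality, so its probability is lower semicontinuous in $h$ by Fatou's lemma. Thus $\mathcal O_l$ is open.

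Suppose that $\mathcal O_l$ is not dense. Then some $h_0\in\mathcal B_\xi$ has a neighborhood disjoint from $\mathcal O_l$. We build an algorithm with this $h_0$ as part of its program.

Given a graph on $q$ vertices, take the least $n$ with $q_n=q$. Generate $\bar g$, simulate a sample with $h=h_0+\bar g$, and run the selector. For large $q$, this $h$ lies in the neighborhood, so $\hat\lambda$ satisfies (6) with probability at least $1/l$. By Lemma 2, it satisfies (7) with probability at least $1/l-o(1)$.

Finite precision suffices for the simulation. Draw $X_i,\varepsilon_i,C_i$ with $n$ more digits than the selector has time to read. The function $h$ can be evaluated exactly at rational points, and its Lipschitz constant is bounded because B1 and B2 force $m\ge1$. The variables $Y_i$, $C_i$ and $Y_i-C_i$ have bounded densities. Hence the digits read and the censoring indicators agree with those of an exact sample with probability $1-o(1)$.

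Now put $\bar x=\mathrm{sgn}(\mathcal Ly^{\hat\lambda})$ and $\bar y=\mathrm{sgn}(\mathcal L\bar x)$, with $\mathrm{sgn}\,0=1$. Since $\mathcal L$ is positive semidefinite,

$$(x^{\hat\lambda})'\mathcal Ly^{\hat\lambda}\le\bar x'\mathcal L\bar y\le(\bar x'\mathcal L\bar x+\bar y'\mathcal L\bar y)/2.$$

Under (7), the better of the cuts $\bar x$ and $\bar y$ has size at least $\mathrm{mc}-\zeta q$. We have obtained a $(\kappa,\zeta)$-approximation running in time $n^{O(1)}$. This time is $q^{O(1)}$ in Theorem 2 and $2^{o(q)}$ in Theorem 3(ii), contradicting (a) or (b).

So every $\mathcal O_l$ is open and dense. There are countably many selectors and $\mathcal F_\xi$ is complete. By Baire's theorem, the intersection of the sets $\mathcal O_l$ over all $l$ and all selectors is residual and nonempty. Since $\Lambda_n^*\subset\Lambda_n(\alpha)$, both conclusions follow. ∎

*Proof of Theorem 3(i).* The family $\Lambda_n^*$ has polynomially many members. By (16) below, their normalized Gram matrices have eigenvalues bounded away from zero with probability tending to one. With such probability, $O(\log n)$ digits of each observation determine the order of the $z_i$, the cubes containing the $X_i$, and every value of CP to within one. Enumerate $\Lambda_n^*$ and apply Theorem 1. ∎

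*Proof of Theorem 4.* Take $\kappa=2$, $\zeta=1/20$ and $q=\lfloor n^b\rfloor$. Form $\lfloor q/3\rfloor$ disjoint triples of vertices, and place one uniformly chosen edge in each, independently. Then $\mathrm{mc}=\lfloor q/3\rfloor$.

For fixed $x,y\in[-1,1]^q$, a triple contributes to $x'\mathcal Ly$ a variable in $[-4,4]$. Its mean is at most $8/3$, because the squared differences of three numbers in $[-1,1]$ have sum at most $8$. By Hoeffding's inequality, a fixed $\lambda$ satisfies (7) with probability at most $\exp(-c_0q)$, for some $c_0>0$.

As $\log\#\tilde\Lambda_n=o(q)$, there is for each large $n$ a graph for which no member of $\tilde\Lambda_n$ satisfies (7). By Lemma 2, with probability tending to one no member satisfies (6). Averaging over $\bar g$ shows that the sets $\mathcal O_l$, defined now for the minimizer of $U_n$ over $\tilde\Lambda_n$, are dense. They are open as before, and Baire's theorem completes the proof. ∎

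## 4 Proof of Lemma 2

For functions, $\|\cdot\|$ is the $L_2$ norm, and for operators it is the operator norm. Let $P_T$ be the orthogonal projection of $L_2[0,1]$ onto $S(T)$, and put $\Delta(T,\tilde T)=\mathrm{tr}\{P_T(I-P_{\tilde T})\}$.

We use the stability of B-splines (ref. [19], Chapter 5). For any knot sequence, the B-splines $b_i$ scaled to unit $L_2$ norm satisfy

$$K_m^{-1}\sum c_i^2\le\Big\|\sum c_ib_i\Big\|^2\le K_m\sum c_i^2, \tag{8}$$

where $K_m$ depends only on $m$. Consequently $\Delta(T,\tilde T)$ is within a factor $K_m$ of $\sum_i\|(I-P_{\tilde T})b_i\|^2$, the sum being over the B-splines of $T$.

Below, $K$ denotes constants that may depend on $m,J,\gamma,\alpha_0,\kappa,a,L$. They do not depend on $n$, on the graph, or on the small numbers $\rho$ and $\eta$ introduced later.

Let $T_0$ be $\{0,1/k,\dots,1\}$ with the sites removed. Let $T_*$ be $T_0$ together with all the points $\tau_\nu\pm a/k$. Write $P_0=P_{T_0}$ and $P_*=P_{T_*}$, of ranks $d=k-p+m$ and $d_*=k+p+m$. We first describe the spaces between $S(T_0)$ and $S(T_*)$.

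**Lemma 3.** One can choose $a$ and $0<\theta_1<\theta_2<1$ so that the following holds. For every $\chi\in(0,1)$ there are $L$ and $\theta\in[\theta_1,\theta_2]$ such that, for all $k$ divisible by $2L$, there are unit vectors $\omega_\nu^\pm\in S(T_0\cup\{\tau_\nu\pm a/k\})$ with these properties. Vectors at different sites have disjoint supports, $\langle\omega_\nu^+,\omega_\nu^-\rangle=\theta$, and

$$\|P_T-P_0-Q_T\|\le\chi\qquad\text{for }T_0\subset T\subset T_*. \tag{9}$$

Here $Q_T$ is the projection onto the span $W_T$ of those $\omega_\nu^\pm$ whose knot $\tau_\nu\pm a/k$ belongs to $T$.

*Proof.* Let $\mathcal S\subset L_2(\mathbb R)$ be the closed span of the B-splines with knot sequence $\mathbb Z\setminus\{0\}$. For $|t|<1/4$, take the B-spline with knots $t,1,\dots,m+1$, subtract its projection onto $\mathcal S$, and normalize. Call the result $w_t$.

Members of $\mathcal S$ are polynomials on $(-1,1)$, whereas the $m$th derivative of this B-spline jumps at $t$. So $w_t$ is well defined and continuous in $t$, and $w_a,w_{-a}$ are linearly independent. Hence $0<\langle w_a,w_{-a}\rangle<1$ for small $a>0$. Fix such a rational $a$ with $(1+a)/(1-a)\le\alpha$, and an interval $[\theta_1,\theta_2]\subset(0,1)$ having this inner product in its interior.

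In the definition of $w_{\pm a}$, approximate the projection by a finite rational combination of B-splines of $\mathcal S$. A close enough approximation gives compactly supported unit vectors $\omega^\pm$ with $\theta=\langle\omega^+,\omega^-\rangle\in[\theta_1,\theta_2]$ and

$$|\langle w,f\rangle|\le(\chi/K_m)\|w\|\|f\|\qquad(w\in\mathrm{span}\{\omega^+,\omega^-\},\ f\in\mathcal S).$$

Choose $L$ so that both supports lie in $(-L+m+2,\,L-m-2)$, and put $\omega_\nu^\pm(t)=\sqrt k\,\omega^\pm(k(t-\tau_\nu))$.

For $f\in S(T_0)$, let $f_\nu$ be the part of its B-spline expansion whose terms meet the supports of $\omega_\nu^\pm$. These parts share no term, and each is a rescaled translate of a member of $\mathcal S$. By (8), $\sum_\nu\|f_\nu\|^2\le K_m^2\|f\|^2$. The Cauchy–Schwarz inequality now gives

$$|\langle w,f\rangle|\le\chi\|w\|\|f\|\qquad(w\in W_{T_*},\ f\in S(T_0)).$$

Comparing the jumps at the added knots shows that $S(T)=S(T_0)+W_T$. By the last display, the spectrum of $P_0+Q_T$ on this space lies in $[1-\chi,1+\chi]$. The operator vanishes on the orthogonal complement, so (9) follows. ∎

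The selector need not use the points of $T_*$, so we must round its knots. For a rational $0<\rho<\frac14\min\{a,1/(3\alpha_0)\}$ and any partition $T$, let $T^\rho$ consist of $T_0$ and of all points of $T_*$ within $\rho/k$ of a point of $T$.

**Lemma 4.** There is a function $\mu$, depending only on $m,\alpha_0,a$ and with $\mu(\rho)\to0$ as $\rho\to0$, such that the following holds. If all gaps of $T$ lie in $[1/(3\alpha_0k),\,4\alpha_0/k]$, then

$$\|P_T-P_{T^\rho}\|_{\rm HS}^2\le K\big[k\mu(\rho)+\rho^{-2m-1}\{\Delta(T,T_*)+\Delta(T_0,T)\}\big].$$

*Proof.* Let $t$ be an interior knot of $T$ farther than $\rho/k$ from $T_*$. On $(t-\rho/k,t+\rho/k)$, the normalized B-spline whose support begins at $t$ equals $c_t(\cdot-t)_+^m$, with $c_t\ge k^{m+1/2}/K$. Every member of $S(T_*)$ is a polynomial on this interval. The squared distance of the B-spline from $S(T_*)$ is therefore at least $\rho^{2m+1}/K$.

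By (8), there are at most $K\rho^{-2m-1}\Delta(T,T_*)$ such knots. In the same way, at most $K\rho^{-2m-1}\Delta(T_0,T)$ knots of $T_0$ are farther than $\rho/k$ from $T$. Call the knots of these two kinds exceptional.

All gaps of $T$ and $T^\rho$ exceed $2\rho/k$. The remaining knots of the two partitions are thus matched one-to-one and in order, with partners at distance at most $\rho/k$.

Consider a B-spline of either partition whose support, enlarged by $\rho/k$, contains no exceptional knot. The partners of its knots are consecutive, so they define a B-spline of the other partition. After rescaling by $k$, the knot configurations range over a compact set. By continuity of B-splines in their knots, the squared distance between the two normalized B-splines is at most some $\mu(\rho)\to0$.

Each exceptional knot excludes at most $m+3$ B-splines of each partition. The result follows from (8) and the identity $\|P_T-P_{T^\rho}\|_{\rm HS}^2=\Delta(T,T^\rho)+\Delta(T^\rho,T)$. ∎

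We can now define the map in Lemma 2. Round $T_1$ to $T_1^\rho$. At each site where $T_1^\rho$ contains both or neither of the points $\tau_\nu\pm a/k$, use the right-hand point alone. Every site then carries a sign, and $x_i^\lambda$ is the average sign in group $i$. Define $y^\lambda$ from $T_2$ in the same way.

Next we encode the graph. Passing from MAX-CUT to a bilinear form is a standard step (compare ref. [20]); the task here is to realize that form as a risk.

Let $\phi_\nu$ and $\psi_\nu$ be the normalized sum and difference of $\omega_\nu^+$ and $\omega_\nu^-$. They are orthonormal, and

$$\omega_\nu^\pm=\sqrt{(1+\theta)/2}\;\phi_\nu\pm\sqrt{(1-\theta)/2}\;\psi_\nu.$$

Writing $\phi\psi'$ for the operator $f\mapsto\langle\psi,f\rangle\phi$, put

$$E_\nu=\phi_\nu\phi_\nu'+\psi_\nu\psi_\nu',\qquad A_\nu=\phi_\nu\phi_\nu'-\psi_\nu\psi_\nu',\qquad B_\nu=\phi_\nu\psi_\nu'+\psi_\nu\phi_\nu'.$$

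For $T_0\subset T\subset T_*$, direct calculation gives the following values.

| Knots of $T$ at site $\nu$ | $\mathrm{tr}(Q_TE_\nu)$ | $\mathrm{tr}(Q_TA_\nu)$ | $\mathrm{tr}(Q_TB_\nu)$ |
|---|---|---|---|
| neither | $0$ | $0$ | $0$ |
| only $\tau_\nu\pm a/k$ | $1$ | $\theta$ | $\pm\sqrt{1-\theta^2}$ |
| both | $2$ | $0$ | $0$ |

Let $A=\sum_\nu A_\nu$, and let $E^{(i)},B^{(i)}$ be the sums of $E_\nu,B_\nu$ over group $i$. For an orthogonal projection $P$, put

$$\mathsf a(P)=\tfrac1p\mathrm{tr}(PA),\qquad\mathsf e_i(P)=\tfrac qp\mathrm{tr}(PE^{(i)}),\qquad\mathsf b_i(P)=\tfrac qp\mathrm{tr}(PB^{(i)}).$$

Then $|\mathsf a|\le1$, $0\le\mathsf e_i\le2$ and $|\mathsf b_i|\le1$. With an integer $M\ge6\kappa/\theta_1$, define

$$\Phi(P,\tilde P)=M\{\mathsf a(P)+\mathsf a(\tilde P)\}+\frac1q\sum_{i,j}\{|\ell_{ij}|\mathsf e_i(P)\mathsf e_j(\tilde P)+\ell_{ij}\mathsf b_i(P)\mathsf b_j(\tilde P)\}.$$

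Each row of $(|\ell_{ij}|)$ has sum at most $2\kappa$. So replacing one argument $P$ by $\bar P$ changes $\Phi$ by at most $(M+6\kappa)\,\partial(P,\bar P)$, where

$$\partial(P,\bar P)=\frac1p\sum_\nu\max_{O\in\{E_\nu,A_\nu,B_\nu\}}|\mathrm{tr}\{(P-\bar P)O\}|.$$

The Cauchy–Schwarz inequality gives the first of the bounds

$$\partial(P,\bar P)\le\sqrt{2/p}\,\|P-\bar P\|_{\rm HS},\qquad\partial(P_T,Q_T)\le4\chi\quad(T_0\subset T\subset T_*). \tag{10}$$

The second follows from (9) and $\mathrm{tr}(P_0E_\nu)\le2\chi^2$.

Consider $\Phi(Q_T,Q_{\tilde T})$. By the table, changing one site from "neither" or "both" to the right-hand point raises the first term of $\Phi$ by $M\theta/p$. It lowers the second term by at most $6\kappa/p$, so $\Phi$ does not decrease. Once every site carries a sign, the table gives the value of $\Phi$ exactly. Hence

$$\Phi(Q_{T_1^\rho},Q_{T_2^\rho})\le\Phi_0+\frac{1-\theta^2}{q}(x^\lambda)'\mathcal Ly^\lambda,\qquad\Phi_0=2M\theta+\frac1q\sum_{i,j}|\ell_{ij}|, \tag{11}$$

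with equality for $\lambda\in\Lambda_n^*$.

Let $\Pi_0=P_0^{\otimes J}$, $\Pi_*=P_*^{\otimes J}$ and $\Pi_\lambda=P_{T_1}\otimes\dots\otimes P_{T_J}$. On the range $V_*$ of $\Pi_*$, define

$$\Gamma_1=\frac{Md}{p}(A\otimes P_0+P_0\otimes A)\otimes P_0^{\otimes(J-2)},$$

$$\Gamma_2=\frac{qd^2}{p^2}\sum_{i,j}\big(|\ell_{ij}|E^{(i)}\otimes E^{(j)}+\ell_{ij}B^{(i)}\otimes B^{(j)}\big)\otimes P_0^{\otimes(J-2)}.$$

The summands of $\Gamma_2$ are positive semidefinite and act on mutually orthogonal subspaces. Thus

$$\|\Gamma_1\|\le K,\quad\mathrm{tr}\,\Gamma_1=0,\quad\Gamma_2\ge0,\quad\|\Gamma_2\|\le Kq,\quad\mathrm{tr}\,\Gamma_2\le8\kappa d^J.$$

For a rational $0<\eta<1$ with $\eta\|\Gamma_1\|\le1/2$, put

$$\Sigma_1=\Pi_*+\Pi_0+\eta\Gamma_1,\qquad\Sigma=\Sigma_1+\eta\Gamma_2.$$

Both operators are positive definite on $V_*$. Moreover $\|\Sigma_1\|\le3$, $\|\Sigma\|\le Kq$ and $\mathrm{tr}\,\Sigma\le Kd^J$.

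The operator $\Sigma$ will be the covariance of the signal, up to scale. The corresponding normalized risk is

$$R(\lambda)=d^{-J}[\mathrm{tr}\{(I-\Pi_\lambda)\Sigma\}+N(\lambda)]=R_0+D(\lambda)-\eta\Psi(\lambda), \tag{12}$$

where $R_0=d^{-J}(d_*^J+\eta\,\mathrm{tr}\,\Gamma_2)$ and

$$D(\lambda)=d^{-J}[\mathrm{tr}\{\Pi_\lambda(I-\Pi_*)\}+\mathrm{tr}\{(I-\Pi_\lambda)\Pi_0\}],\qquad\Psi(\lambda)=d^{-J}\mathrm{tr}\{\Pi_\lambda(\Gamma_1+\Gamma_2)\}.$$

Note that $D\ge0$, and $D=0$ on $\Lambda_n^*$.

Put $\pi_j=\mathrm{tr}(P_{T_j}P_0)/d\in[0,1]$, so that $1-\prod_j\pi_j\le D$. By the definitions of $\Gamma_1$ and $\Gamma_2$, $\Psi(\lambda)$ is obtained from $\Phi(P_{T_1},P_{T_2})$ by multiplying its terms by products of distinct $\pi_j$. Therefore

$$|\Psi(\lambda)|\le K,\qquad|\Psi(\lambda)-\Phi(P_{T_1},P_{T_2})|\le KD(\lambda). \tag{13}$$

Let $R^*=\min_{\Lambda_n^*}R$. Since $d_*\le2d$, we have $R^*\le2^J+1$ for small $\eta$.

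**Lemma 5.** The numbers $\chi,\rho,\eta$ can be chosen so that, for all large $n$, all the graphs of Lemma 2 and all $\lambda\in\Lambda_n$:

(i) $R(\lambda)\le R^*+(8\kappa+1)\eta$ implies $\max_jk_j\le3k$;

(ii) $R(\lambda)\le R^*+\eta^2$ implies (7).

*Proof.* Under either hypothesis, (12) and (13) give $D=D(\lambda)\le K\eta$. Take $\eta$ so small that $D\le2^{-J}$. Since $\pi_j\ge1-D$, we have $\Delta(T_0,T_j)\le Dd$ and $k_j+m\ge d/2$. Also,

$$Dd^J\ge\prod_i(k_i+m)-\prod_i\mathrm{tr}(P_{T_i}P_*)\ge\Delta(T_j,T_*)\prod_{i\ne j}(k_i+m).$$

Hence $\Delta(T_j,T_*)\le2^{J-1}Dd$, and $k_j+m\le d_*+\Delta(T_j,T_*)\le d_*+d/2$. It follows that $k/4\le k_j\le3k$ for large $n$. This proves (i), and shows that Lemma 4 applies to each $T_j$.

Combining Lemma 4 with (10), (11) and (13), we obtain

$$\Psi(\lambda)\le\Phi_0+\frac{1-\theta^2}{q}(x^\lambda)'\mathcal Ly^\lambda+8(M+6\kappa)\chi+K\{\mu(\rho)+\rho^{-2m-1}\eta\}^{1/2}+K\eta.$$

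Let $\lambda^*\in\Lambda_n^*$ correspond to a largest cut. By the same relations,

$$\Psi(\lambda^*)\ge\Phi_0+4(1-\theta^2)\,\mathrm{mc}/q-8(M+6\kappa)\chi.$$

Under the hypothesis of (ii), (12) gives $\Psi(\lambda)\ge\Psi(\lambda^*)-\eta$. Thus

$$\frac{1-\theta^2}{q}\{4\,\mathrm{mc}-(x^\lambda)'\mathcal Ly^\lambda\}\le16(M+6\kappa)\chi+K\{\mu(\rho)+\rho^{-2m-1}\eta\}^{1/2}+K\eta.$$

The numbers $M$ and $\theta_2$ do not depend on $\chi$. Choose first $\chi$, which fixes $L$ and $K$, then $\rho$, and finally $\eta$, so that the right side is at most $4(1-\theta_2^2)\zeta$. This gives (7). ∎

We now construct $\bar g$. Put $\sigma^2=v(2)$, and let $g$ be the centered Gaussian element of $V_*$ with covariance operator $\sigma^2\Sigma/n$. Then $E\|g\|^2\le Kd^J/n$. By (8), its coefficients in the usual tensor B-spline basis, which sums to one, have variances at most $Kqk^J/n\le Kqk^{-2\beta}$.

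The covariance matrix has polynomial size and can be computed to any polynomial number of digits. We can therefore generate, in polynomial time, a spline $g^\circ\in V_*$ with rational coefficients, coupled with $g$ so that $\|g^\circ-g\|_\infty\le1/n$ with probability tending to one. Replace $g^\circ$ by zero if one of its coefficients exceeds $\sqrt q\,k^{-\beta}\log n$ in absolute value. This event has probability tending to zero.

Extend $g^\circ$ by zero outside the cube. Let $\bar g$ be its convolution with the tensor B-spline probability density of degree $m+2$ with equispaced knots on $[0,w]^J$, where $w=1/(k\lceil\log k\rceil)$. Then $\bar g$ is a rational piecewise polynomial of class $C^{m+1}$, and

$$\|\bar g\|_r\le Kw^{-r}\|g^\circ\|_\infty\le K(k\log k)^r\sqrt q\,k^{-\beta}\log n\le Kk^{-(\beta-r)/2}(\log n)^{r+1}\to0. \tag{14}$$

In particular, $h_0+\bar g\in\mathcal B_\xi$ for large $n$.

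On each cell of $V_*$, the squared supremum of $g^\circ$ is at most $Kk^J$ times its squared $L_2$ norm there, and its gradient is at most $Kk$ times its supremum. A shift by at most $w$ in each coordinate moves a fraction at most $Kkw$ of each cell out of that cell. Consequently $\|\bar g-g^\circ\|^2\le Kkw\|g^\circ\|^2$. The design is independent of these functions, so Markov's inequality gives

$$|\bar{\mathbf g}-\mathbf g|^2=o_P(d^J). \tag{15}$$

It remains to compare $U_n$ with $R$. Put $N_*=2(2^J+2)d^J$, and let $\delta>0$. We claim that, with probability tending to one, all $\lambda\in\Lambda_n$ with $N\le N_*$, all $f_1\in V_*$ and all $f_2\in S_\lambda$ satisfy

$$\big|n^{-1}|\mathbf f_1+\mathbf f_2|^2-\|f_1+f_2\|^2\big|\le\delta(\|f_1\|^2+\|f_2\|^2). \tag{16}$$

Indeed, all the cells involved have volume at least $1/(Kk^J)$. If $\|f_1\|^2+\|f_2\|^2=1$, then $\|f_1+f_2\|_\infty^2\le Kk^J$. Bernstein's inequality bounds the probability of a deviation $\delta/2$ by $2\exp(-c_\delta n/k^J)$.

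The difference in (16) is a quadratic form on a space of dimension at most $Kk^J$. It suffices to control it on a $1/4$-net of the unit sphere, which has at most $\exp(Kk^J)$ points. By (4), there are $\exp(o(k^J))$ choices of $\lambda$. Finally, $n/k^J\sim k^{2\beta}$ and $2\beta>J$. A union bound proves (16).

Take $\delta\le1/2$, and apply (16) to the population and empirical projections of $f\in V_*$ onto $S_\lambda$. This yields

$$\big|n^{-1}|(I-H)\mathbf f|^2-\|(I-\Pi_\lambda)f\|^2\big|\le4\delta\|f\|^2.$$

Given such a design, $|(I-H)\mathbf g|^2/\sigma^2$ is a quadratic form in standard normal variables. Its matrix is positive semidefinite, with norm at most $2\|\Sigma\|$ and trace within $K\delta d^J$ of $\mathrm{tr}\{(I-\Pi_\lambda)\Sigma\}$. By the Hanson–Wright inequality, it deviates from its mean by more than $\delta d^J$ with probability at most $2\exp(-c_\delta d^J/q)$. For the Gaussian element $g_1$ with covariance $\sigma^2\Sigma_1/n$, the corresponding bound is $2\exp(-c_\delta d^J)$.

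The lower tail bounds remain valid when any fixed vector is added to $\mathbf g$ or $\mathbf g_1$. This is Anderson's inequality [21]: a centered Gaussian vector $V$ satisfies $P\{|V+u|\le t\}\le P\{|V|\le t\}$ for every $u$.

Put

$$\tilde R(\lambda)=d^{-J}\{\sigma^{-2}|(I-H)(\mathbf h_0+\mathbf g)|^2+N\}.$$

With probability tending to one, the following three bounds hold.

First, $\tilde R\ge R-8\kappa\eta-K\delta$ for all $\lambda$ with $N\le N_*$. To see this, write $g=g_1+g_2$, where $g_2$ is independent of $g_1$ and has covariance $\sigma^2\eta\Gamma_2/n$. Condition on $g_2$, use the lower tail bound for $g_1$, and take a union over the $\exp(o(k^J))$ knot sets. Omitting $\eta\Gamma_2$ from (12) costs at most $8\kappa\eta$.

Second, $\tilde R\ge R-K\delta$ if in addition $\max_jk_j\le3k$. There are only $\exp(O(k\log n))$ such knot sets, while $d^J/q\ge k^{3/2}/K$. So the lower tail bound for $g$ itself applies to all of them.

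Third, $\tilde R\le R+K\delta$ on $\Lambda_n^*$. Here we use the upper tail bound for $g$. Since $h_0\in C^{m+1}$, its uniform distance from $S_\lambda$ is $O(k^{-m-1})$ on $\Lambda_n^*$ (ref. [22], Chapter 12). Hence $|(I-H)\mathbf h_0|^2=O(nk^{-2m-2})=o(d^J)$, because $\beta<m+1$.

Choose $\xi$ so that $|v(t)/\sigma^2-1|\le\delta$ for $|t-2|\le\xi$. Lemma 1, applied conditionally on $(g,\bar g)$, shows that $|H\hat e|^2/\sigma^2$ lies between $(1-2\delta)N$ and $(1+2\delta)N$ throughout $\Lambda_n$, with probability tending to one. By (15), replacing $g$ by $\bar g$ changes $|(I-H)(\mathbf h_0+\mathbf g)|$ by $o_P(d^{J/2})$, uniformly in $\lambda$. Also $R\le K$ when $N\le N_*$.

Let $u(\lambda)=nU_n(\lambda)/(\sigma^2d^J)$, and fix $\delta$ sufficiently small in terms of $\eta$. By (5) and the preceding bounds, with probability tending to one,

$$\begin{aligned}
u(\lambda)&\ge N/(2d^J)&&\text{for all }\lambda\in\Lambda_n,\\
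u(\lambda)&\ge R(\lambda)-8\kappa\eta-\eta^2/3&&\text{if }N\le N_*,\\
u(\lambda)&\ge R(\lambda)-\eta^2/3&&\text{if }N\le N_*\text{ and }\max_jk_j\le3k,\\
u(\lambda)&\le R(\lambda)+\eta^2/3&&\text{if }\lambda\in\Lambda_n^*.
\end{aligned}$$

All these estimates are uniform over the graphs.

Take $c=\eta^2/\{3(2^J+2)\}$, and let $\lambda$ satisfy (6). The fourth line gives $u(\lambda)\le R^*+2\eta^2/3\le2^J+2$. The first line then gives $N\le N_*$. The second line and Lemma 5(i) give $\max_jk_j\le3k$. The third line gives $R(\lambda)\le R^*+\eta^2$, and Lemma 5(ii) yields (7). Together with (14), this proves Lemma 2. ∎
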